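# Nearly Instance-Optimal Feature Selection for Every Linear Learning Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dasgupta, Drineas, Harb, Josifovski and Mahoney showed that scoring features without labels and sampling them independently preserves the prediction of a least squares classifier on any query document. We show that this design is nearly optimal for every corpus and every learning algorithm that outputs linear classifiers.

The number of features needed is governed by a linear program. Its constraints say only that the retained features must be able to distinguish documents that the classifiers distinguish. Every strategy pays the value of this program, up to a logarithm, even if it correlates its choices and predicts nonlinearly. Conversely, independent sampling followed by linear prediction attains the value up to polylogarithmic factors, with an error larger by the square root of a logarithm. The error can be kept within a constant factor at an arbitrarily small polynomial overhead, and this tradeoff is sharp. For Support Vector Machines we also give polynomial-time scores under which the classifier can be retrained on the selected features.

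**Keywords:** Feature Selection, Random Sampling, Instance Optimality, Support Vector Machines

## 1. INTRODUCTION

Unsupervised feature selection fixes a small vocabulary before the classification tasks, or the documents to be classified, are known. Dasgupta et al. [7] gave a worst-case guarantee of this kind for Regularized Least Squares Classification (RLSC). Given $d$ training documents, they assign a univariate score to each of the $n$ features and sample $\tilde O(d/\epsilon^2)$ features independently. The prediction on any query is then approximately preserved with probability $0.98$. They asked whether regularization permits fewer features, and whether the method extends to Support Vector Machines (SVMs).

Both questions belong to a larger one. Given a corpus and a learning algorithm, how many features does such a guarantee require, and can univariate scores find them? A score treats a feature in isolation, whereas a general strategy may choose features jointly and combine them nonlinearly. Outside least squares, there is also no singular value decomposition to suggest a score.

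We answer this question up to logarithmic factors in the number of features and in the error.

- We attach a linear program to the corpus and the learning algorithm, with one variable per feature. A counting argument shows that it bounds the cost of every strategy from below (Theorem 1).

- Our main result is that counting is the only obstruction. Every feasible solution is a successful vector of sampling scores (Theorem 2). Independent sampling is therefore nearly optimal on each instance (Corollary 3), for SVMs, logistic regression, the Lasso and every other linear learner.

- We show that the tradeoff between error and overhead in Theorem 2 is sharp (Theorem 4).

- For SVMs we give explicit scores that account for both the regularization and the margin, with a guarantee for the retrained classifier on any query (Theorem 5).

The general results concern the number of features and not running time. The program has exponential size, and the reduced classifiers are obtained by smoothing the full ones. The SVM algorithm is efficient and retrains, but we do not claim that its scores are optimal on every instance.

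## 2. BACKGROUND AND RELATED WORK

### 2.1 Background

A corpus is an $n\times d$ term-document matrix $A$, with $n,d\ge2$. A learning algorithm maps each labeling to a vector $w\in\mathbb R^n$, and scores a document $q$ by $f_w(q)=\langle w,q\rangle$.

Let $W$ be the set of vectors that the algorithm can output on $A$, scaled to lie in the Euclidean unit ball. Scaling each vector separately gives error relative to $\|w\|$, and a common scaling gives absolute error. Nothing else is assumed about $W$. A *query* is a vector with $\|q\|\le1$. Define the seminorm
$$\|q\|_W=\sup_{w\in W}|\langle w,q\rangle| .$$

A *strategy* is a random pair $(S,F)$, chosen with knowledge of $W$ but not of the labeling or the query. Here $S\subseteq[n]$, and $F$ is an arbitrary function of $w$ and the retained coordinates $q_S$. The *cost* of the strategy is $\mathbf E|S|$. It has *accuracy* $\epsilon$ if, for every query $q$,
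$$\Pr\Big[\sup_{w\in W}|F(w,q_S)-f_w(q)|\le\epsilon\Big]\ge0.98. \tag{1}$$
The guarantee of [7] has this form, since the random events in its proof do not involve the labels. Let $\mathrm{OPT}(\epsilon)$ be the infimum cost of accuracy $\epsilon$.

Logarithms are natural, $C$ denotes absolute constants, and the $\xi_i$ are independent uniform signs. We use two standard facts.

- *Symmetrization.* For independent random vectors $X_i$ and any seminorm, $\mathbf E\|\sum_i(X_i-\mathbf EX_i)\|\le2\,\mathbf E\|\sum_i\xi_iX_i\|$.
- *The maximal inequality.* If $z$ ranges over $N$ vectors of Euclidean norm at most $v$, then $\mathbf E\max_z|\sum_i\xi_iz_i|\le v\sqrt{2\log 2N}$.

### 2.2 Related Work

Paul and Drineas [13] gave a deterministic counterpart of [7]. Ridge leverage scores replace the rank by an effective dimension [1, 5, 6], and lower bounds for sketched ridge regression appear in [10]. For SVMs, Paul, Magdon-Ismail and Drineas [14] preserve the margin and radius with $O(\mathrm{rank}(A)/\epsilon^2)$ features chosen without labels. These results concern particular learners, and do not compare a method with all strategies on the given corpus.

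Near-optimality of linear estimators is known for special signal sets and norms when the observation scheme is fixed [9]. Hu, Peale and Reingold [8] use entropy duality to characterize estimation in a seminorm like $\|\cdot\|_W$, for a fixed sampling distribution and up to powers of $1/\epsilon$. Here the design is optimized as well, it may be correlated, and the overhead is polylogarithmic in $1/\epsilon$.

We borrow several tools. Lemma 8 is the convexified packing argument of Artstein, Milman, Szarek and Tomczak-Jaegermann [2], which uses Maurey's empirical method [15]. The clipping in Section 5.3 is related to chaining with truncation [12]. The SVM scores are sensitivities in the sense of [11], for a squared $\ell_1$ penalty also studied in [4]. Their analysis follows Rudelson and Vershynin [16], with a stability argument of the kind used in [18]. Sharper logarithms for the related restricted isometry problem appear in [3]; we do not optimize ours.

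## 3. OUR MAIN ALGORITHM

Call a finite set $\mathcal Q$ of queries *$\epsilon$-separated* if $\|q-q'\|_W>\epsilon$ for all distinct $q,q'\in\mathcal Q$. Let $\mathrm{DF}_{\mathcal Q}(i)$ be the document frequency of feature $i$ in $\mathcal Q$, that is, the fraction of members with $q_i\ne0$. The *counting program* is
$$\tau(\epsilon)=\min\Big\{\sum_ip_i:\ p\ge0,\ \ \sum_ip_i\,\mathrm{DF}_{\mathcal Q}(i)\ge\log|\mathcal Q|\ \text{ for every }\epsilon\text{-separated }\mathcal Q\Big\}. \tag{2}$$

Separated sets have bounded size and contain at most one zero vector. Thus (2) is a feasible linear program with finitely many distinct constraints.

If $p_i$ is the probability of keeping feature $i$, the left side of a constraint is the expected number of retained terms in a random member of $\mathcal Q$. The right side is the information needed to identify that member.

> **Input:** $W$; $\epsilon\in(0,1]$; a feasible solution $p$ of (2); an integer $\ell\ge1$.
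>
> 1. Set $t=\max\{2,\sum_ip_i\}$ and $\Lambda=C_0\,t^{1/\ell}\log^2t\,\log n\,\log(2/\epsilon)$.
> 2. Put each $i$ in $S$ independently, with probability $\tilde p_i=\min\{1,\Lambda p_i\}$.
> 3. For $w\in W$, let $\hat w$ be the smoothed vector of Section 5.3. It depends on neither $S$ nor the query.
>
> **Output:** $S$ and the linear classifiers $\tilde f_w(q)=\sum_{i\in S}\hat w_iq_i/\tilde p_i$.

**Figure 1:** Sampling by counting scores. $C_0$ is a large absolute constant.

## 4. OUR MAIN THEOREMS

THEOREM 1. *Suppose a strategy has accuracy $\epsilon$ and keeps feature $i$ with probability $\pi_i$. Put $M=1+2n^{3/2}/\epsilon$. Then $(15\log M)\,\pi$ is feasible for (2) at separation $4\epsilon$. In particular,*
$$\mathrm{OPT}(\epsilon)\ge\frac{\tau(4\epsilon)}{15\log M}.$$
*This remains true if $0.98$ in (1) is replaced by $0.9$.*

THEOREM 2. *The algorithm of Figure 1 has cost at most $\Lambda\sum_ip_i$, and for every query $q$,*
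$$\mathbf E\sup_{w\in W}|\tilde f_w(q)-f_w(q)|\le C\sqrt\ell\,\epsilon. \tag{3}$$
*In particular, it has accuracy $O(\sqrt\ell\,\epsilon)$.*

Run the algorithm on an optimal solution at separation $4\epsilon$, with $\ell=\lceil\log t\rceil$ or with $\ell$ constant. Since $\mathrm{OPT}(\epsilon)\le n$, Theorem 1 gives $\log t=O(\log(n/\epsilon))$, and we obtain the following.

COROLLARY 3. *For every $W$ and every $\epsilon\le1/4$, independent sampling with linear prediction achieves each of the following:*

- *cost $O(\mathrm{OPT}(\epsilon)\log^5(n/\epsilon))$ and accuracy $O(\epsilon\sqrt{\log(n/\epsilon)})$;*
- *for any fixed $\ell$, cost $(1+\mathrm{OPT}(\epsilon))^{1+1/\ell}\log^{O(1)}(n/\epsilon)$ and accuracy $O(\sqrt\ell\,\epsilon)$.*

The two theorems also show that the inclusion probabilities of any successful strategy are themselves good scores. Its correlations and its predictor can be discarded.

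Restricting to nonnegative documents changes only constants. A strategy for these can be applied to the positive and negative parts of any query, and both applications succeed with probability at least $0.96$.

Finally, (3) can be averaged over any distribution of documents. For every labeling and every $1$-Lipschitz loss, the risks of $\tilde f_w$ and $f_w$ then differ by at most a single random quantity of mean $C\sqrt\ell\epsilon$. One can therefore learn within the family $\{\tilde f_w\}$ from the retained features alone.

The factor $\sqrt\ell$ in Theorem 2 cannot be improved.

THEOREM 4. *Fix $\ell\ge100$ and put $\epsilon=10/\sqrt\ell$. For infinitely many $n$ there is a set $W$ with $\tau(\epsilon)=O_\ell(n^{1-1/\ell}\log n)$ and $\mathrm{OPT}(\sqrt\ell\,\epsilon/30)\ge n/10$.*

Our last theorem concerns the SVM
$$\min_w\ \tfrac12\|w\|^2+\frac1\lambda\sum_{j=1}^d\big(1-y_j(A^Tw)_j\big)_+ , \tag{4}$$
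where $\lambda=0$ denotes the hard-margin problem. Say that $y\in\{\pm1\}^d$ has *soft margin at least $\gamma$* if the value of (4) is at most $1/(2\gamma^2)$. For $\lambda=0$ this is the usual margin. Define
$$N(x)^2=\|Ax\|^2+\epsilon^2\lambda\|x\|^2+\epsilon^2\gamma^2\|x\|_1^2,\qquad \mu_i=\max_{N(x)\le1}(Ax)_i^2 .$$
Each $\sqrt{\mu_i}$ is the value of a second-order cone program that does not involve the labels.

THEOREM 5. *Let $0<\epsilon\le1/10$. Keep feature $i$ independently with probability $\tilde p_i=\min\{1,C_0\mu_i\epsilon^{-2}\log n\log^3d\}$, and rescale it by $\tilde p_i^{-1/2}$. Let $f$ and $\tilde f$ be the SVM classifiers trained on the full and the reduced corpus. For every $q$, with probability at least $0.98$,*
$$|\tilde f(q)-f(q)|\le8\epsilon\|q\|/\gamma$$
*for all labelings of soft margin at least $\gamma$. If $\sigma_k$ are the singular values of $A$, then*
$$\sum_i\mu_i\le\min\Big\{\sum_k\frac{\sigma_k^2}{\sigma_k^2+\epsilon^2(\lambda+\gamma^2)},\ \ \frac{\sum_i\max_jA_{ij}^2}{\epsilon^2\gamma^2}\Big\}. \tag{5}$$

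No condition number appears. The first bound in (5) is at most the rank and discounts the directions suppressed by regularization. When the entries of $A$ are $O(n^{-1/2})$, the second gives $\tilde O(\gamma^{-2}\epsilon^{-4})$ features, whatever the rank.

## 5. PROOF OF OUR MAIN THEOREMS

### 5.1 The counting bound

Let $\mathcal Q$ be $4\epsilon$-separated, with $|\mathcal Q|\ge2$. Round each coordinate of each member toward zero, to a multiple of $\epsilon/\sqrt n$. The rounded vectors are queries, their supports have not grown, and they are $2\epsilon$-separated. Hence a fixed outcome $(S,F)$ cannot be accurate on two of them that agree on $S$.

Choose a rounded query uniformly, and put $m=\sum_i\pi_i\mathrm{DF}_{\mathcal Q}(i)$. By Markov's inequality, with probability at least $0.8$ the strategy is accurate on this query and sees at most $10m$ nonzero coordinates. There are at most $M^{10m}$ such observations, so
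$$0.8\,|\mathcal Q|\le M^{10m}.$$
Since $\log(0.8|\mathcal Q|)\ge\frac23\log|\mathcal Q|$, we get $15m\log M\ge\log|\mathcal Q|$. This proves Theorem 1.

### 5.2 From sparse queries to nets of classifiers

We now begin the proof of Theorem 2. Constants written $C$ do not depend on $C_0$.

Features with $\Lambda p_i\ge1$ are always kept. We set $\hat w_i=w_i$ on them, so they contribute no error. Delete these coordinates from all vectors. The constraints of (2) still hold for queries on the remaining coordinates, and now $p_i<1/\Lambda$ for all $i$. Replacing $W$ by the closure of $W\cup-W$, we may assume that it is compact and symmetric.

Write $p(U)=\sum_{i\in U}p_i$. We use (2) only in the following form:

(∗) An $\epsilon$-separated set of queries, each with $p(\operatorname{supp}q)\le s$, has at most $e^s$ members.

Set
$$s_j=4^j/2,\qquad g=\lceil\log_4(2t)/\ell\rceil,\qquad R=4^g,\qquad L=\log n\,\log(2/\epsilon).$$
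Let $J$ be the least multiple of $g$ with $s_J\ge t$. Then $J/g\le\ell$, $J=O(\log t)$ and $R\le8t^{1/\ell}$. Thus $\Lambda/(RJ^2L)$ can be made an arbitrarily large constant by the choice of $C_0$.

For $0\le j\le J$, define a vector $h_j$, a convex body $Q_j$ and a norm by
$$h_{j,i}=2\sqrt{p_i/s_j},\qquad Q_j=\Big\{q:\|q\|\le1,\ \sum_ih_{j,i}|q_i|\le1\Big\},\qquad\|z\|_{(j)}=\max_{q\in Q_j}\langle z,q\rangle .$$
These norms increase with $j$ and are at most the Euclidean norm. Also,
$$\|h_j\|_\infty\le\frac2{\sqrt{\Lambda s_j}}\le\frac12. \tag{6}$$
The formula for the support function of an intersection gives
$$\|z\|_{(j)}=\min\{\|z'\|+b:\ z=z'+z'',\ b\ge0,\ |z''|\le b\,h_j\}, \tag{7}$$
where inequalities between vectors are coordinatewise.

Put $\eta=1200\epsilon$. We prove three statements together, by induction on $j$.

- **(A$_j$)** If $\sum_{i\in U}h_{j,i}^2\le1$, then $\mathbf E\|\sum_{i\in U}\xi_ih_{j,i}e_i\|_W\le3\epsilon$.
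- **(B$_j$)** Every $75\epsilon$-separated subset of $Q_j$ has at most $e^{s_j}$ members.
- **(C$_j$)** There is a map $\phi_j$ on $W$ that takes at most $\exp(Cs_jL)$ values and satisfies $\|w-\phi_j(w)\|_{(j)}\le\eta$. For $j=0$ we may take $\phi_0=0$.

The difficulty is that (∗) concerns sparse queries, whereas duality requires the convex body $Q_j$. Random rounding connects the two, provided that the classifiers do not respond to the rounding noise. Statement (A$_j$) controls this noise, and the nets at coarser levels are enough to prove it.

LEMMA 6. *If (C$_k$) holds for all $k<j$, then (A$_j$) holds.*

*Proof.* Every value of $X=\sum_{i\in U}\xi_ih_{j,i}e_i$ is a query with $p(\operatorname{supp}X)\le s_j$. If $j=0$, then $e^{s_0}<2$, so (∗) applied to $\{0,X\}$ gives $\|X\|_W\le\epsilon$.

Let $j\ge1$. A maximal $\epsilon$-separated set of values of $X$ has at most $e^{s_j}$ members. For each member, choose a vector of $W$ attaining its seminorm, and call the resulting set $W_0$. Then
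$$\|X\|_W\le2\epsilon+\max_{w\in W_0}\langle w,X\rangle .$$

For $w\in W_0$ write $w=z_0+\dots+z_{j-1}$, where $z_k=\phi_{k+1}(w)-\phi_k(w)$ for $k<j-1$, and $z_{j-1}=w-\phi_{j-1}(w)$. Each $z_k$ has $\|z_k\|_{(k)}\le2\eta$. Since $s_{k+1}=4s_k$, it takes at most $\exp(Cs_kL)$ values as $w$ ranges over $W_0$. By (7) and (6),
$$\Big(\sum_{i\in U}h_{j,i}^2z_{k,i}^2\Big)^{1/2}\le2\eta\|h_j\|_\infty+2\eta\|h_k\|_\infty\le\frac{8\eta}{\sqrt{\Lambda s_k}} .$$
The maximal inequality gives $\mathbf E\max_{w\in W_0}|\langle z_k,X\rangle|\le C\eta\sqrt{L/\Lambda}$. The sum over $k$ is at most $CJ\eta\sqrt{L/\Lambda}\le\epsilon$. ∎

LEMMA 7. *(A$_j$) implies (B$_j$).*

*Proof.* Fix $q\in Q_j$ and write $h=h_j$. If $|q_i|\ge h_i$, put $q_i'=q_i$. Otherwise, independently, put $q'_i=\operatorname{sign}(q_i)h_i$ with probability $|q_i|/h_i$, and $q_i'=0$ with the remaining probability. Then $\mathbf Eq'=q$, and $Y=\sum_{i\in\operatorname{supp}q'}h_i^2$ satisfies
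$$\mathbf EY\le\sum_ih_i|q_i|\le1 .$$

By (6), the randomized coordinates that end up nonzero can be split into at most $1+2Y$ sets, each with $\sum h_i^2\le1$. Symmetrization and (A$_j$) therefore give
$$\mathbf E\|q'-q\|_W\le2\cdot3\epsilon\cdot\mathbf E(1+2Y)\le18\epsilon .$$
By Markov's inequality, some outcome has both $\|q'-q\|_W\le36\epsilon$ and $Y\le4$. For this outcome, $p(\operatorname{supp}q')=s_jY/4\le s_j$ and $\|q'\|^2\le1+Y<9$.

If the vectors $q$ are $75\epsilon$-separated, then the queries $q'/3$ are $\epsilon$-separated, and (∗) applies. ∎

LEMMA 8. *(B$_j$) implies (C$_j$), with a constant independent of $j$.*

*Proof.* For $j=0$, applying (B$_0$) to $\{0,q\}$ shows that $\|q\|_W\le75\epsilon$ on $Q_0$. Hence $\|w\|_{(0)}\le75\epsilon$ on $W$, and $\phi_0=0$ works.

For general $j$, measure distances in $\|\cdot\|_{(j)}$. Let $\rho\ge600\epsilon$, and let $V$ be the part of $W$ within distance $2\rho$ of a point $c\in\operatorname{conv}W$. We claim that $V$ is covered by $\exp(Cs_j\log n)$ balls of radius $\rho$ with centers in $\operatorname{conv}W$.

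Choose $w_1,w_2,\ldots\in V$ for as long as possible, each at distance more than $\rho/2$ from the convex hull of its predecessors. By the separation theorem there are $q_b\in Q_j$, with $q_1=0$, such that
$$\langle q_b,w_b-w_a\rangle>\rho/2\qquad\text{for all }a<b .$$
The numbers $\langle q_b,w_b-c\rangle$ lie in $[-2\rho,2\rho]$. Divide this range into $16$ intervals of length $\rho/4$. If the numbers for $a<b$ lie in the same interval, then
$$\langle q_a-q_b,w_a-c\rangle=\langle q_a,w_a-c\rangle-\langle q_b,w_b-c\rangle+\langle q_b,w_b-w_a\rangle>\rho/4 .$$
The left side is at most $2\|q_a-q_b\|_W$, so $\|q_a-q_b\|_W>75\epsilon$. By (B$_j$), the sequence stops after at most $16e^{s_j}$ terms. Every point of $V$ is then within $\rho/2$ of their convex hull.

A point of this hull is the mean of a random $w_b$. By (7), write each $w_b-c$ as $z'+z''$, with $\|z'\|\le2\rho$ and $|z''|\le2\rho h_j$. Apply the variance bound to $z'$, and Hoeffding's lemma to the coordinates of $z''$. The average of $m$ independent copies is then at expected distance at most
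$$\frac{2\rho}{\sqrt m}+2\rho\sqrt{\frac{2\log2n}m}$$
from the mean. This is at most $\rho/2$ for some $m=O(\log n)$. The at most $(16e^{s_j})^m$ possible averages are the required centers, which proves the claim.

Start from the ball of radius $1$ about $0$, and apply the claim until the radius is below $1200\epsilon$. This takes $O(\log(2/\epsilon))$ rounds. Let $\phi_j(w)$ be the center of a final ball containing $w$. ∎

Lemmas 6–8 establish (C$_j$) for every $j\le J$.

### 5.3 Smoothing the classifiers

We use every $g$-th net. Let $m=J/g\le\ell$. For $w\in W$ and $0\le k\le m$, put
$$c_k=\phi_{gk}(w),\qquad\theta_k=\eta h_{gk}.$$
Then $\theta_{k+1}\le\theta_k/2$, and $\|\theta_m\|\le2\eta$ because $s_J\ge t$. By (7), there are vectors $a_k\ge0$ with
$$|w-c_k|\le\theta_k+a_k,\qquad\|a_k\|\le\eta .$$

Let $u_0=c_0=0$. Let $u_{k+1}$ be the coordinatewise nearest point to $c_{k+1}$ in the box $\{u:|u-u_k|\le4\theta_k\}$. The smoothed classifier is $\hat w=u_m$.

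LEMMA 9. $\|w-\hat w\|\le4\eta+10\eta\sqrt{\ell+1}$.

*Proof.* Fix a coordinate and omit its index. As long as $a_k\le\theta_k$, we have $|w-c_k|\le2\theta_k$. Consecutive values $c_k,c_{k+1}$ in this range differ by at most $3\theta_k$, so no clipping occurs and $u_k=c_k$. If this continues through $k=m$, the error is at most $2\theta_m$.

Otherwise, let $k$ be the first index with $a_k>\theta_k$. If $k\ge1$, the interval onto which $c_k$ is projected contains $w$. If $k=0$, then $u_0=c_0$. In both cases,
$$|w-u_k|\le|w-c_k|\le2a_k .$$
The later steps move $u$ by at most $8\theta_k\le8a_k$ in total.

Thus $|w-\hat w|\le2\theta_m+10\max_ka_k$ in every coordinate. Finally, $\|\max_ka_k\|^2\le\sum_k\|a_k\|^2\le(\ell+1)\eta^2$. ∎

### 5.4 The classification error

Let $\delta_i$ indicate that $i\in S$. Coordinates with $p_i=0$ have $\hat w_i=0$ and are omitted from the sums below.

The increment $\Delta_k=u_{k+1}-u_k$ is determined by $c_1,\ldots,c_{k+1}$. Since the $s_j$ grow geometrically, it takes at most $\exp(CRs_{gk}L)$ values as $w$ varies. It also satisfies $|\Delta_k|\le4\theta_k$, and
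$$\frac{\theta_{k,i}^2}{\tilde p_i}=\frac{4\eta^2}{\Lambda s_{gk}} .$$

Fix a query $q$. Symmetrize, and apply the maximal inequality conditionally on $S$:
$$\mathbf E\max_w\Big|\sum_i\Big(\frac{\delta_i}{\tilde p_i}-1\Big)q_i\Delta_{k,i}\Big|\le C\sqrt{Rs_{gk}L}\ \mathbf E\Big(\sum_i\frac{\delta_iq_i^2\theta_{k,i}^2}{\tilde p_i^2}\Big)^{1/2}\le C\eta\sqrt{\frac{RL}\Lambda}.$$
Summing over at most $J$ values of $k$ gives
$$\mathbf E\sup_w|\tilde f_w(q)-\langle\hat w,q\rangle|\le\epsilon .$$
Together with Lemma 9, this proves (3). Markov's inequality gives the accuracy, and the cost is $\sum_i\tilde p_i\le\Lambda\sum_ip_i$. This proves Theorem 2.

### 5.5 Sharpness of the tradeoff

Let $b\ge4$ be an integer and $n=\ell b^\ell$. Split the features into $\ell$ equal groups, and split group $j$ into blocks of size $b^j$. A member of $W$ chooses one block in each group $j$ and has arbitrary entries $\pm(\ell b^j)^{-1/2}$ there, and zeros elsewhere. These are unit vectors, and
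$$\|q\|_W=\ell^{-1/2}\sum_{j=1}^\ell\ \max_{B\text{ in group }j}b^{-j/2}\|q_B\|_1 . \tag{8}$$

*The counting program is small.* Let $q$ be a query with at most $m$ nonzeros. We approximate it in three steps.

1. Delete the groups with $b^j>m/b$. The $j$-th summand of (8) is at most $\min\{1,\sqrt{m/b^j}\}$, so the error is at most $3/\sqrt\ell$.
2. Delete the remaining blocks of Euclidean norm below $1/\ell$. The error is at most $1/\sqrt\ell$, and at most $\ell^2m/b$ nonzeros remain.
3. Round toward zero to multiples of $(\ell n)^{-1/2}$. The error is at most $1/\sqrt\ell$.

The total error is at most $\epsilon/2$, so members of an $\epsilon$-separated set $\mathcal Q$ have distinct approximations. Let $k$ be the average support size in $\mathcal Q$, and take $m=10k$. Markov's inequality gives
$$0.9|\mathcal Q|\le M^{10\ell^2k/b},\qquad M=1+2n^{3/2}\sqrt\ell .$$
As in Section 5.1, the uniform scores $p_i=15\ell^2(\log M)/b$ are feasible. Hence $\tau(\epsilon)=O_\ell(n^{1-1/\ell}\log n)$.

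*Every strategy is expensive.* Suppose a strategy has accuracy $\sqrt\ell\,\epsilon/30=1/3$ and cost at most $n/10$. Choose $q$ uniformly from $W$, and obtain $q'$ by reversing its signs outside $S$. Given $(S,F)$, both queries are uniform on $W$. The strategy is therefore accurate on both with probability at least $0.96$. Since they agree on $S$, this forces $\|q-q'\|_W\le2/3$.

On the other hand, $\mathbf E\|q_S\|^2=\mathbf E|S|/n\le0.1$. With probability at least $0.8$, then,
$$\|q-q'\|_W\ge\langle q,q-q'\rangle=2(1-\|q_S\|^2)\ge1 .$$
This contradiction proves Theorem 4.

### 5.6 Retraining a Support Vector Machine

The first bound in (5) follows from $N(x)^2\ge x^T(A^TA+\epsilon^2(\lambda+\gamma^2)I)x$. The second follows from $N(x)\ge\epsilon\gamma\|x\|_1$. Let $\tilde A$ and $\tilde q$ be the sampled and rescaled corpus and query.

LEMMA 10. *With probability at least $0.98$, for all $x$,*
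$$\big|\|\tilde Ax\|^2-\|Ax\|^2\big|\le\epsilon N(x)^2,\qquad|\tilde q^T\tilde Ax-q^TAx|\le\epsilon\|q\|N(x). \tag{9}$$

*Proof.* Only features with $0<\tilde p_i<1$ contribute error. For these, $\mu_i/\tilde p_i=\epsilon^2/\Lambda'$, where $\Lambda'=C_0\log n\log^3d$.

Let $\bar A$ be $A$ stacked above $\epsilon\sqrt\lambda I$. By the Hahn–Banach theorem there are vectors with $\|v_i\|\le1$ and $\|v_i'\|_\infty\le1$ such that
$$(Ax)_i/\sqrt{\mu_i}=\langle v_i,\bar Ax\rangle+\langle v_i',\epsilon\gamma x\rangle .$$
Let $G$ be the set of vectors $((Ax)_i/\sqrt{\mu_i})_i$ with $N(x)\le1$, and let $H(\zeta)$ be the logarithm of its $\ell_\infty$ covering number at radius $\zeta\le1$.

Here $\bar Ax$ lies in a Euclidean unit ball and $\epsilon\gamma x$ lies in the $\ell_1$ unit ball. The dual Sudakov inequality [17] covers the first summand with $\exp(C\zeta^{-2}\log n)$ points. Maurey's method covers the second with $(2d+1)^{C\zeta^{-2}\log n}$ points. Together with the volume bound in dimension $d$,
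$$H(\zeta)\le\min\{C\zeta^{-2}\log n\log d,\ d\log(3/\zeta)\},$$
and hence
$$I:=\int_0^1\sqrt{H(\zeta)}\,d\zeta\le C\sqrt{\log n\log^3d}.$$

Let $Y$ be the supremum of the first error in (9) over $N(x)\le1$. After symmetrizing and conditioning on the sample, the process indexed by $z\in G$ has subgaussian increments bounded by
$$2\epsilon\sqrt{(1+Y)/\Lambda'}\ \|z-z'\|_\infty .$$
Dudley's entropy bound [17] gives $\mathbf EY\le C\epsilon I\sqrt{(1+\mathbf EY)/\Lambda'}$. Thus $\mathbf EY\le\epsilon/100$ for large $C_0$.

For the second error, the increments are bounded by $(\sum_i\delta_iq_i^2\mu_i/\tilde p_i^2)^{1/2}\|z-z'\|_\infty$. Its expected supremum is therefore at most $C\epsilon I\|q\|/\sqrt{\Lambda'}\le\epsilon\|q\|/100$. Markov's inequality finishes the proof. ∎

Assume (9), and put $K=A^TA$ and $\tilde K=\tilde A^T\tilde A$. Polarization gives
$$|u^T(\tilde K-K)v|\le2\epsilon N(u)N(v).$$

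The dual of (4) maximizes $y^Tx-\frac12x^TKx$ subject to $0\le y_jx_j\le1/\lambda$. On this set, $y^Tx=\|x\|_1$ and $\lambda\|x\|^2\le\|x\|_1$. Let $x$ be an optimum. Scaling it down cannot help, so $\|Ax\|^2\le\|x\|_1$. The soft margin assumption then gives $\|x\|_1\le\gamma^{-2}$ and $N(x)\le1.01/\gamma$.

We claim that every feasible $x'$ with $\|\tilde Ax'\|^2\le\|x'\|_1$ has $\|x'\|_1<2\gamma^{-2}$. Otherwise scale $x'$ down until $\|x'\|_1=2\gamma^{-2}$, which preserves both hypotheses. By (9),
$$(1-\epsilon)\|Ax'\|^2\le(1+3\epsilon^3)\|x'\|_1 .$$
The full dual objective at $x'$ is then at least $0.88\gamma^{-2}$, contradicting the soft margin assumption.

Applying the claim to $x'/2$ shows that the feasible points $x'$ with nonnegative reduced objective form a bounded set. A reduced optimum $\tilde x$ therefore exists, and the claim gives $\|\tilde x\|_1\le2\gamma^{-2}$.

Let $z=\tilde x-x$. Adding the two first-order optimality conditions gives $z^T(\tilde K\tilde x-Kx)\le0$, so
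$$\|Az\|^2\le z^T(K-\tilde K)\tilde x\le2\epsilon N(z)\big(N(x)+N(z)\big).$$
Also $\lambda\|z\|^2\le\|z\|_1\le3\gamma^{-2}$. Therefore $\nu=\gamma N(z)$ satisfies
$$\nu^2\le2\epsilon\nu(1.01+\nu)+12\epsilon^2 .$$
It follows that $\nu\le6\epsilon$ and $N(\tilde x)\le2/\gamma$. Finally,
$$|\tilde f(q)-f(q)|\le|\tilde q^T\tilde A\tilde x-q^TA\tilde x|+|q^TAz|\le8\epsilon\|q\|/\gamma .$$
The event (9) does not involve the labels, so Theorem 5 follows.

## 6. EXAMPLES

**Counting recovers the rate $d/\epsilon^2$.** Let each of $d$ unit documents be uniform on its own large block of terms. The normalized RLSC and SVM classifiers are then $d^{-1/2}Ay$, for $y\in\{\pm1\}^d$.

For $\epsilon\le1/3$, mark a fraction $\beta\in(4\epsilon^2,8\epsilon^2]$ of each block. Consider unit queries of constant magnitude on the marked terms, with one sign per block. There are at least $e^{d/8}$ sign vectors at pairwise Hamming distance at least $d/4$, and the corresponding queries are at distance at least $\sqrt\beta/2>\epsilon$. The marked terms must therefore carry total score at least $d/8$. Averaging over the markings gives $\tau(\epsilon)\ge d/(64\epsilon^2)$. By Theorem 1, no strategy improves the worst-case count of [7] by more than logarithms.

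**Smoothing matters.** Let $W$ be a ball of radius $\epsilon/2$ about a constant vector of norm $1/2$. The sensitivity scores $\sup_ww_i^2/\epsilon^2$ are all at least $1/4$, so sampling by them keeps $\Omega(n)$ features. Replacing every $w$ by the center and sampling uniformly needs only $O(\epsilon^{-2})$.

## 7. CONCLUSIONS

For the guarantee (1), the cost of unsupervised feature selection is determined, up to the stated losses, by counting distinguishable documents. Univariate scores attain that cost for every linear learning algorithm. By linear programming duality, a weighted collection of separated sets always certifies a nearly tight lower bound.

Two questions remain. The first is for which learners the program (2) and the smoothing step can be approximated in polynomial time. The second is to characterize, instance by instance, the additional cost of requiring that the original learner be retrained on the selected features.
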